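# Sample Size Limits of Coordinate-Symmetric Kernel Independence Tests in High-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse projections and marginal aggregation let kernel tests detect coordinatewise non-linear dependence in high dimension when the coordinates within each vector are weakly dependent. This paper quantifies the cost of relaxing that assumption. We consider all tests that see the data only through kernels which take $t$ observations of one vector as arguments and are invariant under permutations of the coordinates. The case $t=2$ includes distance correlation, distance-based HSIC, and the kernel projection statistic of Chen and Xu with its projections integrated out. First, let $Y$ be a coordinatewise Lipschitz image of a bounded $m$-dependent vector, with average variance bounded below. The optimal sample size in the least favorable dimension is then of order $m^{1/(2\lfloor t/2\rfloor)}$. Second, let the dimensions be $p\ge q$, and assume only that $M$ disjoint coordinate pairs have average HSIC above a small constant. For $t=2$, the optimal sample size is of order $\max\{(pq/M)^{1/2},(p^2q/M^2)^{1/3}\}$, and a ridge-regularized statistic attains it. Both rates are sharp up to constants.

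*Key words and phrases:* High-dimension, independence test, kernel independence measure, minimax lower bound, orthogonal arrays.

## 1. Introduction

Let $\{(X_i,Y_i),\ i=1,\ldots,n\}$ be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R^q$, and consider

$$\mathrm H_0:P_{XY}=P_XP_Y\quad\text{versus}\quad \mathrm H_1:P_{XY}\ne P_XP_Y. \tag{1.1}$$

Two standard tools for (1.1) are distance covariance (Székely et al. (2007)) and the Hilbert–Schmidt independence criterion, or HSIC (Gretton et al. (2007)). When the dimensions grow quickly, both respond mainly to linear dependence (Zhu et al. (2020)). Remedies include summing over coordinate pairs (Zhu et al. (2020)) or over groups (Chakraborty and Zhang (2021)).

Chen and Xu (preprint SS-2022-0366) instead average HSIC over sparse Gaussian projections, obtaining the kernel projection independence criterion (KPIC). In their Theorem 4, each coordinate of $Y$ is an even function of the corresponding coordinate of $X$, and $X$ is $m$-dependent with $m$ fixed. The theorem states that the signal-to-noise ratio diverges however fast $p$ grows relative to $n$. This raises two questions. How large may $m$ be, if any kernel and any way of processing the kernel matrices is allowed? And what is possible with no assumption on the dependence within each vector?

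Existing bounds address different problems. Ramdas et al. (2016) prove a lower bound of order $(pq)^{1/2}/\|\Sigma_{XY}\|_F^2$ for all tests, using Gaussian vectors with independent coordinates. Diakonikolas and Kane (2016) show that a $p\times q$ contingency table with $p\ge q$ requires of order $p^{2/3}q^{1/3}$ observations at constant separation. Regularized kernel statistics are well known (Fukumizu et al. (2008)), and their optimality has been studied under smoothness and spectral conditions (Hagrass et al. (2024)). We know of no earlier sharp rate for the two questions above.

Our starting point is that the projections in KPIC have exchangeable entries, so its kernels treat all coordinates alike. We study every test built from kernels with this symmetry. The contributions are as follows.

- For bounded $m$-dependent vectors and non-degenerate Lipschitz links, pairwise kernels need of order $\sqrt m$ observations in the least favorable dimension. Kernels with three arguments do no better, while kernels with $2a$ arguments need of order $m^{1/(2a)}$. The upper bounds hold for all $p$. The lower bounds hold for $p=m$ and for all sufficiently large $p$.

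- For the same links, four-wise independent coordinates permit a bounded sample size. With three-wise independent coordinates, pairwise kernels can need of order $\sqrt p$ observations.

- For $M$ dependent coordinate pairs and otherwise arbitrary distributions, we find the optimal sample size of pairwise kernel tests for all $M\le q\le p$. When $p=q\ge 2M$, the signal-to-noise ratio of KPIC with the cosine kernel and the usual bandwidths can stay bounded until $n$ reaches the square of this size.

These lower bounds concern the stated class of kernel tests, and not all tests.

Section 2 defines the class, Section 3 constructs the statistics, and Section 4 states the results. The proofs of those results are in Sections S1–S5.

**Notation.** We write $X(j)$ for the $j$th coordinate of $X$ and TV for total variation distance. Norms and inner products of operators are Hilbert–Schmidt. We fix a level $\alpha$ and a target power $\beta$ with $0<\alpha<\beta<1$, and a number $0<\delta\le10^{-4}$. Positive constants $c,C$ may change between lines and depend only on $(t,\alpha,\beta,\delta)$ unless stated otherwise. The relation $a\asymp b$ means $cb\le a\le Cb$.

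## 2. Overview of Coordinate-Symmetric Kernel Tests

Let $\theta\in\mathbb R^p$ have independent entries, each $N(0,1)$ with probability $\gamma_1$ and zero otherwise. KPIC is the HSIC associated with

$$\widetilde K(x,x')=Ef\{|\theta^\top(x-x')|/\gamma_X\}$$

and an analogous kernel $\widetilde L$ with parameters $(\gamma_2,\gamma_Y)$. Chen and Xu describe its power through the ratio

$$\mathrm{SNR}=\{n(n-1)/2\}^{1/2}\,\mathrm{KPIC}/\sigma_1, \tag{2.1}$$

where $\sigma_1^2$ is the product of the second moments of the two double-centered kernels.

Call a function of $x_1,\ldots,x_t\in\mathbb R^p$ *coordinate-symmetric* if it is unchanged when the same permutation is applied to the coordinates of every argument. Equivalently, it is a function of the multiset

$$\tau(x_1,\ldots,x_t)=\{(x_1(j),\ldots,x_t(j)):1\le j\le p\},$$

which we call the *type*.

**Definition 1.** A statistic or randomized test has *order $t$* if it depends on the data only through

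$$\{\tau(X_{i_1},\ldots,X_{i_t}),\ \tau(Y_{i_1},\ldots,Y_{i_t}):1\le i_1,\ldots,i_t\le n\}.$$

For a class $\mathcal P$ of alternatives, $n_t(\mathcal P)$ is the least $n\ge1$ for which some test of order $t$ has level $\alpha$ under every product law and power at least $\beta$ throughout $\mathcal P$.

A test of order two may use any number of coordinate-symmetric kernel matrices, at infinite precision and with unlimited computation. Examples are distance correlation, distance-based HSIC with the median bandwidth, the test of Heller et al. (2013), and marginal HSIC with a common bandwidth. The KPIC statistic with the projections integrated out also has order two, for every choice of $f,\gamma_1,\gamma_2$.

We use two classes of alternatives.

**Coordinatewise links.** For $1\le m\le p$, the class $\mathcal L_{p,m}$ consists of the laws such that:

- $X\in[-1,1]^p$ is $m$-dependent;
- $Y(j)=g_j(X(j))$ for 1-Lipschitz functions $g_j:[-1,1]\to[-1,1]$, $j=1,\ldots,p$;
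- $\sum_j\operatorname{var}\{Y(j)\}\ge\delta p$.

The case $m=p$ places no restriction on the dependence within $X$.

**Dependent coordinate pairs.** For $1\le M\le q\le p$, the class $\mathcal D_{p,q,M}$ consists of all laws on $\mathbb R^p\times\mathbb R^q$ for which there are distinct $j_1,\ldots,j_M$ and distinct $l_1,\ldots,l_M$ with

$$\sum_{s=1}^M\mathrm{HSIC}\{X(j_s),Y(l_s)\}\ge\delta M. \tag{2.2}$$

Here HSIC uses the kernel $e^{-|x-x'|}=\langle\phi(x),\phi(x')\rangle$. It is the squared norm of the cross-covariance operator of the features $\phi$.

## 3. The Proposed Test Statistics

### 3.1 Calibration

Put $B=\lceil1/\alpha\rceil$ and $\eta=(1-\beta)/(B+1)$.

**Lemma 1.** *Let $S$ be a statistic of order $t$ based on $n$ observations. Suppose that for each $P_{XY}\in\mathcal P$ there is a number $z$ such that $S>z$ has probability at least $1-\eta$ under $P_{XY}$ and at most $\eta$ under $P_XP_Y$. Then $n_t(\mathcal P)\le(2B+1)n$.*

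*Proof.* Compute $S$ on one batch of $n$ observations. Compute $B$ further copies, each using the $X$'s of one fresh batch and the $Y$'s of another. Reject if the first value strictly exceeds all the others. Under $\mathrm H_0$ the values are i.i.d., so the level is at most $1/(B+1)$. Under $P_{XY}$ the power is at least $1-(B+1)\eta=\beta$. ∎

To center the features, we group the observations into disjoint pairs, called *units*.

### 3.2 A power-sum statistic

Let $t$ be even, and let $E_\omega$ denote the average over $\omega\in[-1,1]$. For a unit $(X_1,Y_1),(X_2,Y_2)$, put

$$\xi_{j,\omega}=\mathbb I\{X_1(j)>\omega\}-\mathbb I\{X_2(j)>\omega\},\qquad \zeta_l=\{Y_1(l)-Y_2(l)\}/2.$$

Given disjoint groups $I_1,\ldots,I_t$ of $N$ units each, define

$$S_t=\sum_{j,l}E_\omega\prod_{s=1}^t\Big(\frac1N\sum_{i\in I_s}\xi^{(i)}_{j,\omega}\zeta^{(i)}_l\Big). \tag{3.1}$$

This is the average of $GH$ over $(i_1,\ldots,i_t)\in I_1\times\cdots\times I_t$, where

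$$G=\sum_jE_\omega\prod_{s=1}^t\xi_{j,\omega}^{(i_s)},\qquad H=\sum_l\prod_{s=1}^t\zeta_l^{(i_s)}. \tag{3.2}$$

Expanding the differences shows that $S_t$ has order $t$. Unbiased estimators of power sums of covariances were studied by He et al. (2021).

### 3.3 A regularized statistic

For a unit, now put

$$\xi=\tfrac12\bigoplus_{j=1}^p\{\phi(X_1(j))-\phi(X_2(j))\},\qquad \zeta=\tfrac12\bigoplus_{l=1}^q\{\phi(Y_1(l))-\phi(Y_2(l))\}.$$

Each block has norm at most one. Let

$$n_*=\max\{(pq/M)^{1/2},(p^2q/M^2)^{1/3}\},\qquad r=\lfloor n_*\rfloor,\qquad r'=\min(r,q).$$

From $r$ auxiliary units, form

$$W=\Big(I+\frac1p\sum_{i\le r}\xi_i\otimes\xi_i\Big)^{-1},\qquad W'=\Big(I+\frac1q\sum_{i\le r'}\zeta_i\otimes\zeta_i\Big)^{-1}.$$

For two further groups $I_1,I_2$ of $N$ units, set $h_{ii'}=\langle\xi_i,W\xi_{i'}\rangle\langle\zeta_i,W'\zeta_{i'}\rangle$ and

$$T_1=\frac1{N^2}\sum_{I_1\times I_2}h_{ii'},\qquad T_2=\frac1{N^2}\sum_{I_1\times I_2}h_{ii'}^2,\qquad T=\max(T_1,\ T_2^{1/2}/N). \tag{3.3}$$

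By the Woodbury identity, $T$ is a function of the Gram matrices of the $\xi_i$ and of the $\zeta_i$, so it has order two. The operators $W,W'$ damp the strong factors within each vector. The term $T_2$ covers alternatives under which $T_1$ has a large variance.

## 4. Sample Size Analysis

### 4.1 Coordinatewise links

**Theorem 1.** *Let $t\ge2$ and $t_0=2\lfloor t/2\rfloor$.*

*(a) For all $1\le m\le p$, $\ n_t(\mathcal L_{p,m})\le Cm^{1/t_0}$.*

*(b) The bound $n_t(\mathcal L_{p,m})\ge cm^{1/t_0}$ holds when $p=m$. It also holds for all $p$ beyond a threshold depending on $(m,t,\alpha,\beta)$.*

*In particular, $\sup_{p\ge m}n_t(\mathcal L_{p,m})\asymp m^{1/t_0}$.*

Thus a guarantee for pairwise kernels that is uniform in the dimension can allow $m$ of order $n^2$, and no larger.

Both examples behind part (b) have a symmetric $X$ and even links, as in Theorem 4 of Chen and Xu. Apart from zeros used to pad the dimension, they also satisfy its moment and variance conditions. The two examples work differently. For $p=m$, the types of $Y$ are constant with high probability. For large $p$, the types fluctuate, but local factors in $X$ conceal their dependence.

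**Corollary 1.** *Let $t$ be even. On the subclass of $\mathcal L_{p,p}$ in which the coordinates of $X$ are four-wise independent, $n_t\le C$. On the subclass in which they are three-wise independent, $n_t\asymp p^{1/t}$.*

Hence $m$-dependence cannot be replaced by weak dependence of all pairs, or even all triples, of coordinates. The three-wise independent variables that we use are classical (see Alon et al. (1986)). A related gap between three-wise and four-wise independence appears in Berger (1997).

### 4.2 Dependent coordinate pairs

**Theorem 2.** *For all $1\le M\le q\le p$,*

$$n_2(\mathcal D_{p,q,M})\asymp\max\Big\{\Big(\frac{pq}{M}\Big)^{1/2},\Big(\frac{p^2q}{M^2}\Big)^{1/3}\Big\}.$$

*The rate is attained by the statistic (3.3), with $N$ a sufficiently large multiple of $n_*$ and the calibration of Lemma 1.*

For $p=q$ the rate is $p/\sqrt M$. For a scalar response that depends on one of $p$ covariates, it is $p^{2/3}$.

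**Remark 1.** For bounded $M$, this is the contingency table rate of Diakonikolas and Kane (2016), and two ingredients of the proof come from that literature. Hiding light labels among heavy ones goes back to Batu et al. (2013). The operators $W,W'$ are a Hilbert space analogue of the flattening step of Diakonikolas and Kane. The additional steps here are the encoding of a table in two high-dimensional vectors, the dependence on $M$, and an upper bound for arbitrary distributions.

The next result shows that tuning the sparsity of the projections does not substitute for regularization.

**Proposition 1.** *Let $2M\le q\le p$ and $c_0>0$. There is a law in $\mathcal D_{p,q,M}$ for which KPIC with cosine kernels satisfies*

$$\mathrm{SNR}\le C(c_0)\,\frac{nM}{pq}$$

*for all $\gamma_1,\gamma_2\in(0,1]$ and all bandwidths with $\gamma_X^2\ge c_0\gamma_1p$ and $\gamma_Y^2\ge c_0\gamma_2q$.*

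The condition covers bandwidths comparable to the root mean squared distance between observations, before or after projection. Proposition 1 is a statement about the ratio (2.1). The two theorems are statements about power.

**Remark 2 (Scope).** A scan over all coordinate pairs detects $\mathcal D_{p,q,M}$ with $O(\log 2p)$ observations, by Hoeffding's inequality and a union bound. Theorem 2 therefore measures the cost of reducing the data to kernel matrices.

With finitely many projections, the KPIC statistic is a Monte Carlo estimate of an order-two statistic, but it need not have order two itself. The resulting randomized test has order $n$. For such tests, Section S2 gives only the weaker bound $n\ge\log_2p-C$ on $\mathcal L_{p,p}$.

We do not determine $n_t(\mathcal L_{p,m})$ for intermediate $p$, or $n_t(\mathcal D_{p,q,M})$ for $t>2$.

## Supplementary Materials

### S1. Proof of Theorem 1(a)

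A test of order $t_0$ also has order $t$, so assume that $t$ is even. We use the notation of Section 3.2, and write $\mu=E(GH)=ES_t$ and $V=EH^2$.

*The mean.* Since $g_j$ is Lipschitz, $\zeta_j=E_\omega\{g_j'(\omega)\xi_{j,\omega}\}$ with $|g_j'|\le1$. Also $E\zeta_j^2=\operatorname{var}\{Y(j)\}/2$. As $t$ is even, Jensen's inequality gives

$$\mu=\sum_{j,l}E_\omega(E\xi_{j,\omega}\zeta_l)^t\ \ge\ \sum_{j,l}(E\zeta_j\zeta_l)^t=V\ \ge\ p(\delta/2)^t. \tag{S1.1}$$

*A fourth moment.* Split the coordinates into at most $2p/m$ consecutive blocks of length $m$, the last possibly shorter. Write $G=\sum_bG_b$ and $H=\sum_bH_b$ accordingly. All summands are centered, $|G_b|\le m$, and $\sum_bEH_b^2\le V$. The last inequality holds because the terms of $V$ in (S1.1) are nonnegative.

By $m$-dependence, $E(G_aG_bH_cH_d)=0$ unless each of the four indices is within one of another. In that case, sorting the indices splits them into two pairs, each at distance at most one. For a fixed $c$, this leaves at most $27(2p/m)$ triples $(a,b,d)$, and likewise for a fixed $d$. Since $|E(G_aG_bH_cH_d)|\le m^2(EH_c^2+EH_d^2)/2$, we obtain

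$$E(G^2H^2)\le54mpV\le Cm\mu^2. \tag{S1.2}$$

Also $EG^2\le(2m+1)p$, so $EG^2\,EH^2\le Cm\mu^2$.

*Concentration.* For $a=(j,l,\omega)$, put $\chi_a=\xi_{j,\omega}\zeta_l$, and let $\nu$ be the measure representing $\sum_{j,l}E_\omega$. Independence of the groups gives

$$ES_t^2=\iint\{(1-N^{-1})E\chi_aE\chi_b+N^{-1}E(\chi_a\chi_b)\}^t\,d\nu(a)\,d\nu(b).$$

By Minkowski's inequality in $L^t(\nu\times\nu)$ and (S1.2),

$$(ES_t^2)^{1/t}\le\mu^{2/t}+N^{-1}\{E(G^2H^2)\}^{1/t}\le\mu^{2/t}(1+Cm^{1/t}/N).$$

Under $P_XP_Y$, the same identity gives $ES_t^2=N^{-t}EG^2\,EH^2\le Cm\mu^2/N^t$.

Take $N$ to be a large multiple of $m^{1/t}$. Chebyshev's inequality then verifies the hypothesis of Lemma 1 with $z=\mu/2$. ∎

### S2. Proofs of Theorem 1(b) and Corollary 1

The power of a level-$\alpha$ test of order $t$ is at most $\alpha+\Delta$, where $\Delta$ is the total variation distance between the laws of the types under $P_{XY}$ and under $P_XP_Y$. We bound $\Delta$ in two examples.

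**The case $p=m$.** We may assume $p\ge2$. Let $2^\ell\le p<2^{\ell+1}$. Draw $u$ uniformly from the vectors in $\mathbb F_2^\ell$ with first bit one, and let $w$ be an independent fair bit. Let $Y$ have the $\{0,1\}$-valued coordinates

$$\langle a,u\rangle+w \pmod 2,\qquad a\in\mathbb F_2^\ell,$$

followed by zeros. Obtain $X$ by multiplying the coordinates of $Y$ by independent fair signs. Then $Y(j)=|X(j)|$ and $\sum_j\operatorname{var}\{Y(j)\}\ge p/8$, so the law lies in $\mathcal L_{p,p}$.

If $u_{i_1},\ldots,u_{i_s}$ are linearly independent, the map $a\mapsto(\langle a,u_{i_k}\rangle+w_{i_k})_{k\le s}$ takes every value in $\mathbb F_2^s$ equally often. The type of $(Y_{i_1},\ldots,Y_{i_s})$ is then a fixed multiset.

A sum of an odd number of the $u_i$ is nonzero. A sum over a nonempty index set of even size vanishes with probability $2^{1-\ell}\le4/p$. There are at most $n^{t_0}$ such sets of size at most $t$. Hence the whole array of $Y$-types equals a fixed array, except with probability $4n^{t_0}/p$.

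Couple the two hypotheses by keeping the $X$-sample and replacing the $Y$-sample by an independent copy. This gives

$$\Delta\le8n^{t_0}/p,$$

which proves the claim for $p=m$. Counting all index sets instead gives $\Delta\le2^{n+3}/p$ for every order, as used in Remark 2.

**Proof of Corollary 1.** In the example above, draw $u$ uniformly from all of $\mathbb F_2^\ell$. Any three distinct vectors $(a,1)$ are linearly independent, so the coordinates of $X$ are three-wise independent. Each nonempty sum of the $u_i$ now vanishes with probability $2^{-\ell}$, and so $\Delta\le4n^t/p$. Theorem 1(a) supplies the matching upper bound.

Under four-wise independence, Section S1 applies with blocks of length one. Indeed, it uses $m$-dependence only to factor moments that involve at most four blocks. ∎

**The case of large $p$.** Represent three signs $(a,b,\sigma)$ by the number $\sigma(5+2a+b)/8$. Each of the functions $a/8,\ -a/8,\ b/8,\ -b/8$ extends to an even 1-Lipschitz link on $[-1,1]$.

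A *block* consists of four groups of $m+1$ consecutive coordinates, one group for each link.

- In a group with link $\pm a/8$, the first $m$ coordinates share the same sign $b$.
- In a group with link $\pm b/8$, the first $m$ coordinates share the same sign $a$.
- Apart from these identifications, all signs are independent and fair.

We call the last coordinate of each group *free*. Let $X$ consist of $R=\lfloor p/(4m+4)\rfloor\ge1$ independent blocks, padded with zeros that carry the zero link. Then $X$ is $m$-dependent and $\sum_j\operatorname{var}\{Y(j)\}\ge p/128$, so the law lies in $\mathcal L_{p,m}$.

By Fourier inversion on the signs, the types are determined by the sums

$$A_{S,\chi}=\sum_j\prod_{i\in S}\chi_i(X_i(j)),\qquad B_S=\sum_j\prod_{i\in S}8Y_i(j).$$

Here $S\subset\{1,\ldots,n\}$ has $1\le|S|\le t$, each $\chi_i$ is a nontrivial character of $\{\pm1\}^3$, and $j$ omits the padding. The vector of all these sums is a sum of $R$ i.i.d. centered vectors, one for each block. Denote one summand by $Z$ under $P_{XY}$ and by $Z^0$ under $P_XP_Y$.

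*Covariances within a block.* Every term is a monomial in independent signs, and the monomial determines $(S,\chi)$. Hence distinct $A$'s are uncorrelated, and so are distinct $B$'s. All of them have positive variance. Moreover, $B_S$ can be correlated only with $A_{S,a}$ and $A_{S,b}$, the sums in which every $\chi_i$ equals $a$, or every $\chi_i$ equals $b$. Counting monomials gives

$$\operatorname{var}B_S=4(m+1),\qquad \operatorname{var}A_{S,a}=2(m^2+m+2),$$

$$\operatorname{cov}(A_{S,a},B_S)=(m+1)\{1+(-1)^{|S|}\},$$

and the same values for $A_{S,b}$.

There is therefore one nonzero canonical correlation for each $S$ of even size, with square $\rho^2=(m+1)/(m^2+m+2)<1$. In particular, the covariance matrices $\Sigma$ and $\Sigma_0$ of $Z$ and $Z^0$ are nonsingular. Since $-\log(1-\rho^2)\le\rho^2/(1-\rho^2)\le2/m$,

$$\mathrm{KL}\{N(0,\Sigma)\,\|\,N(0,\Sigma_0)\}\le n^{t_0}/m. \tag{S2.1}$$

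*Lattices.* We must also rule out arithmetic differences between the two laws. Let $\Lambda_A$ be the group generated by differences between the contributions to $A$ of two columns in $(\{\pm1\}^3)^n$. Define $\Lambda_B$ in the same way from columns in $\{\pm1\}^n$. Both $Z$ and $Z^0$ lie in the same coset of $\Lambda=\Lambda_A\times\Lambda_B$.

We claim that differences of support points of $Z$ generate $\Lambda$. Take $y,y'\in\{\pm1\}^n$. Give the free coordinate with link $a/8$ a column with $(a,b)=(y,y')$. Give the free coordinate with link $b/8$ a column with $(a,b)=(y',y')$. Exchanging these two columns preserves $A$, and changes the two columns of $8Y$ from $\{y,y'\}$ to $\{y',y'\}$. Such exchanges generate $\{0\}\times\Lambda_B$.

Changing a single free column produces any generator of $\Lambda_A$, together with an element of $\Lambda_B$. This proves the claim. It also holds for $Z^0$, whose support contains that of $Z$.

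*Passage to the limit.* We use the lattice local limit theorem (Bhattacharya and Ranga Rao (1976), Section 22). Suppose that i.i.d. centered vectors in $\mathbb Z^d$ have finite support and nonsingular covariance $\Sigma$, and that their support differences generate $\Lambda$. Then, uniformly over $z$ in the coset containing the sum,

$$R^{d/2}P(Z_1+\cdots+Z_R=z)-\det(\Lambda)\,\varphi_\Sigma(z/\sqrt R)\to0,$$

where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.

Apply this to $Z$ and $Z^0$ with $n,m,t$ fixed. Riemann summation on compact sets, together with tightness, shows that $\Delta\to\mathrm{TV}\{N(0,\Sigma),N(0,\Sigma_0)\}$ as $p\to\infty$. By (S2.1) and Pinsker's inequality, the limit is at most $\{n^{t_0}/(2m)\}^{1/2}$. Thus, for all large $p$, every $n$ with $n^{t_0}\le(\beta-\alpha)^2m$ is insufficient. ∎

### S3. Proof of the upper bound in Theorem 2

If $p\le qM$, then $n_*=(pq/M)^{1/2}\le q$. Otherwise $n_*=(p^2q/M^2)^{1/3}\in[q,p/M]$. In both cases,

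$$r\le p,\qquad r'\le q,\qquad rr'\le pq/M,\qquad (r+1)(r'+1)n_*^2\ge(pq/M)^2. \tag{S3.1}$$

*Step 1: regularization preserves the signal.* Let $\Gamma=E(\xi\otimes\zeta)$. Its $(j,l)$ block has squared norm $\mathrm{HSIC}\{X(j),Y(l)\}/4\le1$. Let $D$ retain only the $M$ blocks appearing in (2.2). Then

$$\delta M/4\le\langle\Gamma,D\rangle=\|D\|^2\le M.$$

These blocks lie in distinct rows and distinct columns. Hence $\|D^*\xi_i\|^2$, $\|D\zeta_i\|^2$ and $|\langle\xi_i,D\zeta_{i'}\rangle|$ are all at most $M$. Expanding $W^{-1}$ and $W'^{-1}$ and using (S3.1), we get

$$\operatorname{tr}(W^{-1}DW'^{-1}D^*)\le M\Big(1+\frac rp+\frac{r'}q+\frac{rr'M}{pq}\Big)\le4M.$$

Let $\mu$ be the mean of $T_1$ given the auxiliary units. For every value of those units, the Cauchy–Schwarz inequality gives

$$\mu=\|W^{1/2}\Gamma W'^{1/2}\|^2\ge\frac{\langle\Gamma,D\rangle^2}{\|W^{-1/2}DW'^{-1/2}\|^2}\ge\frac{\delta^2M}{64}. \tag{S3.2}$$

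*Step 2: regularization reduces the noise.* We use a telescoping trace argument, similar to the one used for randomly pivoted Cholesky (Chen et al. (2025)). Let $\Sigma=E(\xi\otimes\xi)$, let $W_i$ be built from the first $i$ units of an i.i.d. sequence, and put $v_i=\|\Sigma^{1/2}W_i\Sigma^{1/2}\|^2$. The Sherman–Morrison formula reads

$$W_i-W_{i+1}=\frac{W_i\xi_{i+1}\otimes W_i\xi_{i+1}}{p+\langle\xi_{i+1},W_i\xi_{i+1}\rangle}.$$

The denominator is at most $2p$, so $E\operatorname{tr}\{(W_i-W_{i+1})\Sigma\}\ge Ev_i/(2p)$. The $v_i$ are nonincreasing and $\operatorname{tr}\Sigma\le p$. Summing over $0\le i\le r$ yields $Ev_r\le2p^2/(r+1)$. The corresponding quantity for $Y$ satisfies $Ev'_{r'}\le2q^2/(r'+1)$.

Under $P_XP_Y$, the conditional means of $N^2T_1^2$ and $T_2$ both equal $v_rv'_{r'}$, and these two factors are independent. By (S3.1),

$$E_{P_XP_Y}T^2\le\frac{8p^2q^2}{(r+1)(r'+1)N^2}\le8M^2(n_*/N)^2. \tag{S3.3}$$

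*Step 3: the lower tail under the alternative.* Condition on the auxiliary units. Write $h_{ii'}=\langle\chi_i,\chi_{i'}\rangle$ with $\chi=W^{1/2}\xi\otimes W'^{1/2}\zeta$, and put $s^2=Eh_{ii'}^2=\|E(\chi\otimes\chi)\|^2$. Then

$$ET_1^2=\|(1-N^{-1})E\chi\otimes E\chi+N^{-1}E(\chi\otimes\chi)\|^2\le(\mu+s/N)^2. \tag{S3.4}$$

Let $\varepsilon=\eta/12$. By (S3.2) and $n_*^2\ge pq/M$, taking $N$ to be a large multiple of $n_*$ ensures that $\varepsilon^2N^2\mu\ge pq$.

If $s\le\varepsilon N\mu$, then (S3.4) gives $\operatorname{var}T_1\le3\varepsilon\mu^2$. Hence $T_1>\mu/2$ with probability at least $1-\eta$.

If $s>\varepsilon N\mu$, then $pq\le\varepsilon Ns$. Apply (S3.4) with $\chi\otimes\chi$ in place of $\chi$, that is, to the kernel $h^2$. This kernel has mean $s^2$. Since $|h|\le pq$, its root second moment is at most $pq\,s\le\varepsilon Ns^2$. Hence $T_2>s^2/2$ with probability at least $1-\eta$.

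In both cases, $T>\varepsilon\mu/2\ge z:=\varepsilon\delta^2M/128$ with probability at least $1-\eta$. By (S3.3), the same event has probability at most $\eta$ under $P_XP_Y$ once $N/n_*$ is a large enough constant. The statistic uses $2(r+2N)\le Cn_*$ observations, and Lemma 1 completes the proof. ∎

### S4. Proof of the lower bound in Theorem 2

Put $n_0=c_1n_*$, where $c_1\le1/512$ is a small constant chosen below. We may assume that $n_0$ exceeds any given constant, since otherwise the bound follows from $n_2\ge1$.

*Step 1: encoding a table.* Let $p'=2^\ell$, $q'=2^{\ell'}$ and $M'=2^d$ be the largest powers of two not exceeding $p+1$, $q+1$ and $M+1$. Then

$$2\le M'\le q'\le p',\qquad p'\ge p/2,\qquad q'\ge q/2,\qquad M/2\le M'-1\le M.$$

Set $p_0=p'/16$ and $\varepsilon=n_0/p_0$. Since $n_*\le p$, we have $\varepsilon\le1/16$.

The *codeword* of $e\in\mathbb F_2^\ell$ is the binary vector $(\langle a,e\rangle)_{a\ne0}$, padded with zeros to length $p$. Vectors in $\mathbb F_2^{\ell'}$ similarly have codewords of length $q$. Two distinct nonzero vectors are linearly independent. So the type of two codewords depends only on whether they are equal and on which of them are zero. The *color* of a vector is its first $d$ bits.

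We encode labels $u\in\{1,\ldots,p_0\}$ and $v\in\{1,\ldots,q'\}$ at random, with all choices independent.

- Draw a uniform bijection $\iota$ from the $v$-labels to $\mathbb F_2^{\ell'}$, and assign to $v$ the vector $\iota(v)+\iota(1)$.
- Declare each $u$ *heavy* with probability $\varepsilon$, and *light* otherwise.
- Draw a uniform $e_u\in\mathbb F_2^\ell$ for each $u$. Call $u$ *bad* if $e_u$ is zero or is shared with another label. Assign $e_u$ to each label that is not bad. Assign distinct unused nonzero vectors to the bad labels.

Define the weights

$$\lambda(u,v)=\begin{cases}1/q', & u\text{ heavy},\\[2pt] (\varepsilon M'/q')\,\mathbb I\{\text{the vector of }v\text{ has the color of }e_u\}, & u\text{ light}.\end{cases}$$

Their total $|\lambda|$ is at least $\varepsilon p_0=n_0$. Draw $(u,v)$ from $\lambda/|\lambda|$, and let $X$ and $Y$ be the codewords of the assigned vectors. For the null law, replace all weights of light labels by $\varepsilon/q'$. This makes $X$ and $Y$ independent.

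Under both laws, the order-two types are the same fixed function of the sampled labels $(u_i,v_i)$, whatever the random encoding.

*Step 2: the alternative lies in $\mathcal D_{p,q,M}$.* Let $N_x$ count the light labels whose $e_u$ has color $x$, and put $N_\bullet=\sum_xN_x$. With probability at least $1-C/n_0$, the following three statements hold.

1. There are at most $2n_0\le p_0/8$ heavy labels. Their number has mean $n_0$ and variance at most $n_0$.
2. There are at most $p_0/8$ bad labels. Their number has mean at most $p_0/16$, and variance $O(p_0)$ by the Efron–Stein inequality.
3. We have $\max_x|N_x-N_\bullet/M'|\le p_0/250$. This follows from $E\sum_x(N_x-N_\bullet/M')^2\le p_0$.

Fix such an outcome. Then $|\lambda|\le3n_0$, so all light labels have a common probability between $1/(3p_0)$ and $1/p_0$.

Let $\kappa$ and $\kappa'$ be the colors of the vectors assigned to $u$ and $v$. They agree with probability $1/M'$ given a heavy $u$. They agree with probability one given a light $u$ that is not bad. Since $M'\ge2$,

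$$P(\kappa=\kappa')-\frac1{M'}\ge\frac1{3p_0}\cdot\frac12\Big(\frac{3p_0}4-\frac{p_0}8\Big)=\frac5{48}.$$

Statement 3 gives $\max_xP(\kappa'=x)\le1/M'+1/250$. By orthogonality of characters,

$$\begin{aligned}\sum_{a\in\mathbb F_2^d\setminus\{0\}}\operatorname{cov}\{(-1)^{\langle a,\kappa\rangle},(-1)^{\langle a,\kappa'\rangle}\}&=M'\Big\{P(\kappa=\kappa')-\sum_xP(\kappa=x)P(\kappa'=x)\Big\}\\&\ge M'/10.\end{aligned}$$

The bits $\langle a,\kappa\rangle$ and $\langle a,\kappa'\rangle$ form $M'-1$ disjoint coordinate pairs of $(X,Y)$, and their average covariance is at least $1/40$. For $\{0,1\}$-valued variables, $\mathrm{HSIC}=(2-2/e)^2\operatorname{cov}^2\ge\operatorname{cov}^2$. The total HSIC of these pairs is therefore at least $(M'-1)/1600\ge\delta M$. Adding arbitrary disjoint pairs to reach $M$ pairs proves (2.2).

*Step 3: Poisson lists.* For each $u$, reveal a list of $v$-labels. Its length is Poisson with mean $\sum_v\lambda(u,v)$, and its entries are i.i.d. with law proportional to $\lambda(u,\cdot)$. If $n\le n_0/2$, the lists contain at least $n$ entries in total, except with probability $4/n_0$. Drawing $n$ of these entries without replacement then gives an i.i.d. sample of labels $(u,v)$.

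For $0\le s\le d$, let $\Pi_s$ partition the $v$-labels according to the first $s$ bits of $\iota(v)$. Given $\Pi_s$, generate $p_0$ i.i.d. lists as follows.

- With probability $\varepsilon$, take a Poisson$(1)$ number of uniform labels.
- Otherwise, choose a class of $\Pi_s$ uniformly, and take a Poisson$(\varepsilon)$ number of uniform labels from it.

Let $\mathbb P_s$ be the law of these lists, averaged over $\iota$. Our null and alternative constructions produce $\mathbb P_0$ and $\mathbb P_d$, respectively. So a test of order two with level $\alpha$, power $\beta$ and $n\le n_0/2$ would imply

$$\beta-\alpha\le\mathrm{TV}(\mathbb P_0,\mathbb P_d)+C/n_0. \tag{S4.1}$$

*Step 4: refining the partition one bit at a time.* Fix $s<d$, put $J=2^s$, and condition on $\Pi_s$. The refinement $\Pi_{s+1}$ is described by a sign function $\sigma$ on the $v$-labels. It is uniform among the functions that are balanced on each class, and so is independent across classes.

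Let $F$ and $F_\sigma$ be the laws of one list before and after the refinement. They differ only on lists of length $k\ge2$ that are contained in one class. For a given class and length, $F$ is constant on such lists and has total mass $a_k+b_k$, where

$$a_k=\frac{(1-\varepsilon)e^{-\varepsilon}\varepsilon^k}{J\,k!},\qquad b_k=\frac{\varepsilon e^{-1}}{J^k\,k!}.$$

The refinement multiplies the light part, of mass $a_k$, by

$$2^{k-1}\mathbb I\{\sigma(v_1)=\cdots=\sigma(v_k)\}=\sum_{S\subset\{1,\ldots,k\},\ |S|\text{ even}}\ \prod_{i\in S}\sigma(v_i).$$

Let $\sigma'$ be an independent copy of $\sigma$, and let $\vartheta_c$ be the average of $\sigma\sigma'$ on class $c$. Since $a_k/b_k\le e(\varepsilon J)^{k-1}$, we have $a_k^2/(a_k+b_k)\le e\,a_k\min(1,\varepsilon J)$. Therefore

$$\begin{aligned}\sum_{\text{lists}}\frac{F_\sigma F_{\sigma'}}{F}-1&=\sum_{c=1}^J\sum_{k\ge2}\frac{a_k^2}{a_k+b_k}\sum_{S\ne\emptyset,\ |S|\text{ even}}\vartheta_c^{|S|}\\&\le\frac{3\varepsilon^2\min(1,\varepsilon J)}J\sum_{c=1}^J\vartheta_c^2.\end{aligned} \tag{S4.2}$$

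Here we bounded the sum over $S$ by $2^{k-1}\vartheta_c^2$, and used $\sum_{k\ge2}2^{k-1}\varepsilon^k/k!\le\varepsilon^2e^{2\varepsilon}$.

The $\vartheta_c$ are independent. Each is the mean of $q'/(2J)$ draws without replacement from a balanced set of signs. Hoeffding's (1963) comparison with sampling with replacement gives $Ee^{x\vartheta_c}\le e^{x^2J/q'}$ for all real $x$. Averaging over $x\sim N(0,2y)$ yields

$$Ee^{y\vartheta_c^2}\le(1-4yJ/q')^{-1/2}\le e^{4yJ/q'}\qquad\text{when }0\le4yJ/q'\le1/2. \tag{S4.3}$$

Put $\varrho=12M'p_0\varepsilon^2\min(1,\varepsilon M')/q'$. By the definitions of $\varepsilon$ and $n_*$,

$$\varrho\le C\min\Big\{\frac{n_0^2M}{pq},\frac{n_0^3M^2}{p^2q}\Big\}\le Cc_1^2,$$

with $C$ absolute. Choose $c_1$ so that $\varrho\le(\beta-\alpha)^2/16$. Then (S4.3) applies with $y=3p_0\varepsilon^2\min(1,\varepsilon J)/J$. Together with (S4.2), it gives

$$1+\chi^2\big(E_\sigma F_\sigma^{\otimes p_0}\,\|\,F^{\otimes p_0}\big)\le\prod_{c=1}^JEe^{y\vartheta_c^2}\le e^{\varrho J/M'}.$$

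Now use $\mathrm{TV}\le(\chi^2)^{1/2}/2$ and average over $\Pi_s$. This gives $\mathrm{TV}(\mathbb P_s,\mathbb P_{s+1})\le\{\varrho J/(2M')\}^{1/2}$. Summing over $J=1,2,4,\ldots,M'/2$,

$$\mathrm{TV}(\mathbb P_0,\mathbb P_d)\le2\varrho^{1/2}\le(\beta-\alpha)/2.$$

For large $n_0$, this contradicts (S4.1). Hence $n_2(\mathcal D_{p,q,M})>n_0/2=c_1n_*/2$. ∎

### S5. Proof of Proposition 1

Constants in this section depend on $c_0$. Let $X$ and $Y$ share their first $M$ coordinates, which are independent fair bits. Fill the rest of $X$ with copies of one further fair bit, and the rest of $Y$ with copies of another. All $M+2$ bits are independent. This law lies in $\mathcal D_{p,q,M}$.

For the cosine kernel,

$$\widetilde K(x,x')=\prod_{j=1}^p\Big[1-\gamma_1+\gamma_1\exp\{-(x(j)-x'(j))^2/(2\gamma_X^2)\}\Big].$$

Write the $M+1$ bits of $X$ as signs $s_1,\ldots,s_M,s_0$, with $s_0$ the repeated one. Then

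$$\widetilde K=(1-b_0+b_0s_0s_0')\prod_{j=1}^M(1-b+bs_js_j'),$$

where

$$b=\frac{\gamma_1}2\big\{1-e^{-1/(2\gamma_X^2)}\big\},\qquad b_0=\frac{1-(1-2b)^{p-M}}2.$$

The bandwidth condition gives $0<b\le\min\{1/2,\ 1/(4c_0p)\}$. Since $M\le p/2$, we have $b_0\ge(1-e^{-bp})/2\ge cbp$ and $(1-b)^M\ge c$. The same bounds hold for $\widetilde L$, with a parameter $b'$ and with $q$ in place of $p$.

Expand both kernels in the orthonormal monomials of the signs. Only monomials in the $M$ shared signs contribute to KPIC, so

$$\mathrm{KPIC}\le(1+bb')^M-1\le CMbb'.$$

The second moment of a double-centered kernel is the sum of its squared nonconstant coefficients. Keeping only the coefficient of the repeated sign in each kernel gives $\sigma_1\ge c\,pq\,bb'$. Substituting these two bounds in (2.1) completes the proof. ∎
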